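# On the Bit Cost of Spectral Fidelity in Quantized Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision formats flatten the power-law spectra of language model embeddings, and it has been proposed that better formats could keep the tail. We determine what any format can achieve. Consider Gaussian embeddings of dimension $d$ whose covariance is randomly oriented and has eigenvalues $k^{-\alpha}$. Require the first $K$ singular values to survive, along their own singular subspaces, within a factor $M$. For $1<\alpha\le2$, the minimum rate over all encoders and all codebooks on blocks of fixed size is

$$\big(M^{-4}+o(1)\big)\cdot\tfrac12\log_2(K^\alpha/d)$$

bits per entry, once this number is large compared with $\log\log d$. Uniform stochastic rounding with random erasure attains it. For every $\alpha>1$ and every block width $B$, the rate is $\frac12\log_2(K^\alpha/(dB^{\alpha-1}))$ to first order as $M\to1$. On a fixed grid, no rounding algorithm keeps more than a constant multiple of the singular values that stochastic rounding keeps.

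## 1 Introduction

Four-bit formats such as MXFP4 and NVFP4 store a tensor as short blocks of entries, each decoded from its own few bits. The tensors of a Large Language Model (LLM) have singular values spread over several orders of magnitude, and these formats damage the small ones [1, 2]. Huang et al. [1] model the spectrum as a power law and the rounding error as independent noise. They argue that the resulting noise floor flattens the tail, and they ask for non-uniform schemes, adapted to the power law, that would preserve it.

A noise model cannot answer this question. An encoder may correlate its errors, learn its codebook, or rotate the singular vectors slightly. Classical rate–distortion theory does not answer it either. A matrix can have the right spectrum and a constant relative squared error, and a code with one global decoder achieves this with $O(1)$ bits per entry. Any obstruction must come from the fact that blocks are decoded separately. We identify this obstruction and measure it.

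**Contribution 1:** We find the first-order rate of spectral fidelity at every tolerance $M>1$, for blocks of fixed size and $1<\alpha\le2$ (Theorem 4.2). Keeping the whole spectrum costs

$$\big(M^{-4}+o(1)\big)\,\frac{\alpha-1}{2}\log_2 d$$

bits per entry. The optimum uses a uniform grid. In this model, therefore, non-uniform, block-scaled and lattice codebooks bring no first-order gain.

**Contribution 2:** We give non-asymptotic bounds for all $\alpha>1$ and all block widths, allowing any number of tokens to be coded jointly (Theorem 4.3). At high fidelity, doubling the block width is worth $(\alpha-1)/2$ bits, to first order.

**Contribution 3:** We show that the noise floor described in [1] binds every rounding algorithm, with no assumption on the rounding error (Theorem 4.4).

Section 2 sets up the model and tools. Section 3 shows that a faithful quantization contains a Gaussian component at every amplitude. Section 4 converts this into bits, and Section 5 lists open cases. Related work and proofs are in the appendices.

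## 2 Preliminaries and Theoretical Foundations

### 2.1 Notations

Constants $C,c>0$ depend only on $\alpha$ and may change between lines. Logarithms, entropy $H$ and mutual information $I$ use natural units unless marked otherwise. The spectral, Frobenius and Schatten norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. For random $N\times d$ matrices, put

$$\langle\!\langle Y,Y'\rangle\!\rangle=\frac{\mathbb E\operatorname{tr}(Y^TY')}{Nd},\qquad |||Y|||^2=\langle\!\langle Y,Y\rangle\!\rangle .$$

The $d$ channels are split into $d/B$ blocks $S$ of width $B$, and $Y_S$ consists of the columns of $Y$ in $S$. The letter $Z$ denotes fresh independent standard Gaussian noise.

### 2.2 Statistical Structure of Embeddings and Quantizations

**Assumption 2.1.** The embeddings of $N\ge1$ tokens form the matrix $A=X\operatorname{diag}(\sigma)V^T$, where $X\in\mathbb R^{N\times d}$ is standard Gaussian. For some $\alpha>1$ and $K\le d$,

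$$\sigma_k=k^{-\alpha/2}\quad(k\le K),\qquad \sigma_k\le\sigma_K\quad(k>K).$$

The matrix $V$ is drawn once from Haar measure on $O(d)$ and then held fixed.

This includes the profile of [1], a power law followed by a flat tail. The random orientation arises when a random rotation precedes quantization. We write $X_k,V_k$ for the first $k$ columns and set

$$\tau_k=\Big(\frac{k^{1-\alpha}}{d}\Big)^{1/2},\qquad b^*=\log_2\frac{\tau_B}{\sigma_K}=\frac12\log_2\frac{K^\alpha}{d\,B^{\alpha-1}} .$$

The components of rank about $k$ contribute about $\tau_k=\sigma_k\sqrt{k/d}$ to an entry. We assume $b^*\ge0$, which forces $B\le K$.

**Definition 2.2 (Rate).** A *quantization* is any square-integrable random matrix $Q\in\mathbb R^{N\times d}$ that is jointly distributed with $X$. Its rate, in bits per entry, is

$$\operatorname{Rate}(Q)=\frac1{Nd\log 2}\sum_S H(Q_S).$$

If each block is decoded from its own bit string, the average number of stored bits per entry is at least $\operatorname{Rate}(Q)$. The codebooks are arbitrary and may depend on $V$ and $\sigma$. The encoder sees all of $A$, may be randomized, and has no computational limit.

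**Definition 2.3 (Spectral fidelity).** Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of $\mathbb E[Q^TQ]/N$, and let $\Gamma_k=\mathbb E[X_k^TQ]V_k/N$. We call $Q$ *$M$-faithful* if

$$s_k\le M\sigma_k\quad\text{and}\quad\sigma_{\min}(\Gamma_k)\ge\sigma_k/M\qquad\text{for all }k\le K.$$

Let $R(M)$ be the infimum of $\operatorname{Rate}(Q)$ over $M$-faithful $Q$.

The $s_k$ are the normalized singular values of the quantized data in the large-batch limit, so the first condition forbids flattening. The second says that $Q$ still transmits the leading $k$ components of $A$. Since $\sigma_{\min}(\Gamma_k)\le s_k$, the two together put $s_k$ within a factor $M$ of $\sigma_k$. They do not require $Q$ to be close to $A$.

### 2.3 Tools for Multiscale Information Analysis

**Theorem 2.4 (Talagrand [9]).** Let $G$ be a standard Gaussian vector and $\mathcal Z$ any random vector. On an extended probability space there is a standard Gaussian $\tilde G$, independent of $\mathcal Z$, with $\mathbb E|G-\tilde G|^2\le2I(G;\mathcal Z)$.

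This is the Gaussian transportation inequality applied to the law of $G$ given $\mathcal Z$.

**Theorem 2.5 (Guo, Shamai and Verdú [10]).** For square-integrable $Y$, let $\operatorname{mmse}(Y;t)=\mathbb E|Y-\mathbb E[Y\mid Y+\sqrt tZ]|^2$. Then

$$I(Y;Y+\sqrt{t_0}Z)=\frac12\int_{t_0}^\infty\frac{\operatorname{mmse}(Y;t)}{t^2}\,dt .$$

**Theorem 2.6 (Stochastic localization [11, 12]).** Let $\zeta$ be square-integrable, and let $z_u=u\zeta+\beta_u$ for an independent Brownian motion $\beta$. The law of $\zeta$ given the path up to time $u>0$ is its prior reweighted by $\exp(\langle z_u,\zeta\rangle-u|\zeta|^2/2)$. The covariance $\Omega_u$ and third cumulant tensor $T_u$ of this law satisfy

$$d\Omega_u=T_u[\cdot,\cdot,d\beta'_u]-\Omega_u^2\,du$$

for a Brownian motion $\beta'$.

**Theorem 2.7 (Concentration [13]).** Let $d\ge3$, and let $f$ be $L$-Lipschitz on $SO(d)$ in Frobenius norm. Under Haar measure, $\mathbb P(f\ge\mathbb Ef+a)\le\exp(-cda^2/L^2)$.

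## 3 Gaussian Nature of Faithful Quantizations

The argument has three steps: (1) the singular vectors are spread evenly over the blocks; (2) the head of $Q$ can be revealed using little information; (3) what remains has a Gaussian component. Proofs are in Appendix B.

### 3.1 Generic Orientation and the Spectral Head

**Lemma 3.1.** With probability $1-o(1)$ as $d\to\infty$, uniformly in $B$, the matrix $V$ has the following two properties.

(a) For all $m\le d$ and all symmetric block-diagonal $\Pi$ with $\|\Pi\|_2\le1$,

$$\Big\|V_m^T\Pi V_m-\frac{\operatorname{tr}\Pi}{d}I\Big\|_{S_1}\le m\,\omega_m,\qquad \omega_m=C\big(\sqrt{m/d}+\sqrt{B/m}\big).$$

(b) For all $m\ge\log^2d$, the vectors $v_i=\sqrt{d/m}\,V_m^Te_i$ satisfy $|\langle v_i,v_j\rangle-\mathbf 1_{i=j}|\le C/\sqrt{\log d}$.

From now on, $V$ is any fixed matrix with these properties. Let $P_\ell$ be the projection onto the top $\ell$ eigenvectors of $\mathbb E[Q^TQ]$.

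**Lemma 3.2.** Let $Q$ be $M$-faithful and $1\le\ell\le r\le K$. Put $D_{\ell,r}=(Q+\sigma_rZ)P_\ell$. Then

$$I(X,Q;D_{\ell,r})\le CN\ell\log(2Mr/\ell),$$

$$|||QP_\ell-D_{\ell,r}|||\le\tau_r,\qquad |||Q-QP_\ell|||\le CM(\tau_\ell+\sigma_K).$$

Revealing the head thus costs about $\ell$ units of information per token. This is too little to disturb the latent coordinates of rank much larger than $\ell$.

### 3.2 A Gaussian Component at Every Amplitude

**Definition 3.3.** We say that $Q$ has a *$\gamma$-Gaussian component at amplitude $\Delta$* if, on an extended probability space, there are random matrices $D$ and $\xi$ such that each block $\xi_S$ is standard Gaussian and independent of $D$, and

$$|||Q-D|||\le\Delta,\qquad\langle\!\langle Q-D,\xi\rangle\!\rangle\ge\gamma\Delta .$$

**Lemma 3.4.** An $M$-faithful $Q$ has a $\gamma$-Gaussian component at every amplitude $\Delta\in[\kappa\sigma_K,\ \tau_B/\kappa]$, where

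(a) $\gamma=(2M)^{-C}$ and $\kappa=(2M)^C$, for any $M\ge1$;

(b) $\gamma=1-C\varepsilon^c$ and $\kappa=(2/\varepsilon)^C$, if $M=1+\varepsilon$ with $0<\varepsilon\le1$.

### 3.3 Faithful Blocks Cannot Be Denoised

Correlation with a Gaussian is not enough for a sharp constant, because the sign of a Gaussian is correlated with it and takes only two values. The next theorem rests on a stronger fact. After a little more side information is revealed, the correlation comes from an asymptotically *independent Gaussian summand*.

**Theorem 3.5.** Let $N=1$. Fix $\alpha\in(1,2]$, $M\ge1$ and $B$. As $d\to\infty$, uniformly over $M$-faithful $Q$ and over $\sigma_K\log d\le\sqrt t\le\tau_{\log^2d}$,

$$\frac1d\sum_S\operatorname{mmse}(Q_S;t)\ge\big(M^{-4}-o(1)\big)\,t .$$

A well-separated codebook can remove small noise almost completely. By Theorem 3.5, a faithful one leaves a fraction $M^{-4}$ of it at every scale in this range.

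## 4 Spectral Fidelity Costs Logarithmically Many Bits

Proofs for this section are in Appendix C.

### 4.1 Stochastic Rounding with Erasure

**Theorem 4.1.** Let $0<\eta\le1$, and suppose $p=(1+\eta)M^{-4}\le1$. Round $A$ stochastically to the uniform grid of step $2\sqrt\eta\,\sigma_K$. Keep each token independently with probability $p$, set the others to zero, and multiply by $1/(Mp)$. For every orthogonal $V$, the result is $M$-faithful and

$$\operatorname{Rate}(Q)\le p\,b^*+\tfrac12\log_2(1/\eta)+C .$$

When $B=K=d$ we have $b^*=0$, so a global decoder needs only a bounded number of bits per entry.

### 4.2 The Exact First-Order Rate

**Theorem 4.2 (Main theorem).** Let $N=1$. Fix $\alpha\in(1,2]$, $M>1$ and $B$. If $d\to\infty$ and $b^*/\log\log d\to\infty$, then

$$R(M)=\big(M^{-4}+o(1)\big)\,b^* .$$

Erasing tokens is the crudest way to use a loose tolerance. Theorem 4.2 says that no codebook and no encoder uses it better, to first order.

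### 4.3 Arbitrary Block Widths

**Theorem 4.3.** For all $\alpha>1$, $N$, $B$, $M\ge1$ and $0<\varepsilon\le1$,

$$R(M)\ge(2M)^{-C}\,b^*-C,$$

$$(1-C\varepsilon^c)\,b^*-C\log(2/\varepsilon)\ \le\ R(1+\varepsilon)\ \le\ b^*+C\log(2/\varepsilon).$$

Here a block may contain the entries of arbitrarily many tokens. Shared data are also covered. A format with narrow blocks and a common header of $B$ bits per token, such as the coefficients of a low-rank branch, is a width-$B$ format with one extra bit per entry.

### 4.4 Every Rounding Algorithm Has a Noise Floor

**Theorem 4.4.** Let $B=1$ and $\alpha>1$. Suppose that each entry of $Q$ lies in a fixed set whose points are at least $s$ apart, where $s=2^{-b}d^{-1/2}$ and $b\ge0$. If $Q$ is $M$-faithful, then

$$\sigma_K\ge(2M)^{-C}s,\qquad\text{and hence}\qquad K\le(2M)^C(4^bd)^{1/\alpha}.$$

A typical entry of $A$ has size $d^{-1/2}$, so $b$ is the precision of the grid. Stochastic rounding with step $s$ is $\sqrt2$-faithful whenever $\sigma_K\ge s/2$. The bound on $K$ is therefore sharp up to a constant factor.

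**Remark 4.5.** The Gaussian hypothesis cannot be replaced by a hypothesis on the covariance alone. Suppose that a token equals the $k$-th column of $V$ with probability proportional to $k^{-\alpha}$. This is the vocabulary model of [1] with orthonormal token vectors. Some rounding $V'$ of $V$ with step $c\varepsilon/\sqrt d$ has $\|V'-V\|_2\le\varepsilon$, by the standard norm bound for independent bounded errors. Using $V'$ changes every singular value by a factor $1\pm\varepsilon$. So unavoidable flattening depends on many components being superposed in each token.

## 5 Conclusion and Future Work

For randomly oriented Gaussian embeddings, spectral flattening is a consequence of decoding blocks separately. Every faithful quantization has a Gaussian component across about $b^*$ octaves of amplitude, and each octave must be paid for in every block.

The exact factor $M^{-4}$ is proved for $\alpha\le2$ and fixed-size blocks within one token. For $\alpha>2$, growing blocks, or joint coding of tokens, we show only that the factor lies between $(2M)^{-C}$ and $M^{-4}$ and tends to $1$ as $M\to1$. We have not optimized constants, so the results give no numerical threshold for a particular model. Non-Gaussian latent coordinates and the effect on training remain open.

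## References

[1] J. Huang, W. Fang, Z. Tang, Y. Wang, X. Kang, Y. Zheng, B. Li, X. Chu. On the spectral flattening of quantized embeddings. arXiv:2602.00969.

[2] H. Cao et al. Metis: Training LLMs with FP4 quantization. arXiv:2509.00404.

[3] G. Dexter, C. Boutsikas, L. Ma, I. Ipsen, P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278.

[4] L. Ma, T. Yu, P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312.

[5] S. Zhang, R. Saab. GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation. arXiv:2606.01412.

[6] A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

[7] X. Fang, W. Mou, Y. Yuan, D. Kong, T. Rudner. A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107.

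[8] J. Huang, P. Schultheiss. Block quantization of correlated Gaussian random variables. *IEEE Trans. Commun. Syst.*, 1963.

[9] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[10] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[12] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[13] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[14] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.

[15] Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011; Functional properties of minimum mean-square error and mutual information, same journal, 2012.

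[16] M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.*, 2012.

[17] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[18] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

## Appendix A. More Related Works

### A.1 Spectra and Limits of Quantization

Huang et al. [1] bound singular value perturbations under independent rounding errors. Dexter et al. [3] and Ma, Yu and Drineas [4] prove that stochastic rounding lifts small singular values. These results concern particular rounding rules, whereas Theorem 4.4 applies to all of them. Metis [2] reduces spectral distortion in practice by separating a low-rank branch.

The lower bounds of Zhang and Saab [5], and the rate–distortion results of [6, 7], concern plain or weighted squared error. In particular, [7] separates product codes from vector codes for sources on a subspace. Spectral fidelity allows constant relative squared error, so those results do not give our bounds. The entropy calculation behind Theorem 4.1 is in the spirit of classical transform coding [8].

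### A.2 Sources of the Method

Summing entropy over scales follows the local entropy averages of Hochman and Shmerkin [16]. Wu and Verdú [15] related denoising error to dimension and studied its continuity. Stochastic localization is due to Eldan [11], and its reading as side information is from [12].

The Gaussian behavior of typical projections goes back to Sudakov and to Diaconis and Freedman [17]. Chakrabarti and Regev [18] proved a related anti-concentration theorem for inner products on large sets. In Theorem 3.5, the encoder chooses both the distribution and the projection directions after seeing $V$. We handle this with a third-cumulant estimate that holds uniformly over such choices.

## Appendix B. Math Proof of the Gaussian Nature of Faithful Quantizations

We use two elementary facts. First, $\Gamma_j$ is a submatrix of $\Gamma_m$ for $j\le m\le K$, so

$$\sigma_j(\Gamma_m)\ge\sigma_j/M.\tag{1}$$

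Second, for any random $Y\in\mathbb R^{N\times d}$, the matrix $\Gamma=\mathbb E[X_m^TY]/N$ satisfies, by Cauchy–Schwarz,

$$\Gamma^T\Gamma\preceq\mathbb E[Y^TY]/N.\tag{2}$$

**Proof of Lemma 3.1.** (a) Put $\Pi^\circ=\Pi-(\operatorname{tr}\Pi/d)I$ and $f_\Pi(V)=\|V_m^T\Pi^\circ V_m\|_{S_1}$. The matrix $\Pi^\circ$ is traceless, with $\|\Pi^\circ\|_2\le2$ and $\|\Pi^\circ\|_F^2\le d$. Each entry of $V^T\Pi^\circ V$ therefore has mean square at most $2/d$, and $\mathbb Ef_\Pi\le m\sqrt{2m/d}$.

The function $f_\Pi$ is $4\sqrt m$-Lipschitz. It is unchanged when a column of $V$ changes sign, so Theorem 2.7 applies. It exceeds its mean by $C_0\sqrt{mB}$ with probability at most $e^{-cC_0^2dB}$.

The admissible $\Pi$ have a $\frac12$-net of size at most $5^{dB}$. Since $f_\Pi$ is a seminorm in $\Pi$, its supremum is at most twice its maximum on the net. Take a union bound over the net and over $m$.

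(b) For a unit vector $w$ and $a\in(0,1)$, we have $\mathbb P(|(d/m)|V_m^Tw|^2-1|>a)\le2e^{-ca^2m}$ by [14]. Apply this with $a=C/\sqrt{\log d}$ to all $e_i$ and $(e_i\pm e_j)/\sqrt2$, take a union bound, and polarize. ∎

**Proof of Lemma 3.2.** The Gaussian capacity bound gives

$$I(X,Q;D_{\ell,r})\le\frac N2\sum_{j\le\ell}\log\big(1+M^2(r/j)^\alpha\big)\le CN\ell\log(2Mr/\ell).$$

Next, $|||QP_\ell-D_{\ell,r}|||^2=\ell\sigma_r^2/d\le\tau_r^2$. Finally, $s_j\le M\sigma_K$ for $j>K$, so

$$|||Q-QP_\ell|||^2=\frac1d\sum_{j>\ell}s_j^2\le M^2(C\tau_\ell^2+\sigma_K^2).\qquad∎$$

**Lemma B.1.** Let $U\in\mathbb R^{d\times k}$ have orthonormal columns in the span of $V_m$, with $k\ge B$. Let $G\in\mathbb R^{N\times k}$ be standard Gaussian. There is a linear function $\xi$ of $G$ such that each $\xi_S$ is standard Gaussian and

$$|||\sqrt{d/k}\,GU^T-\xi|||^2\le(m/k)\,\omega_m .$$

**Proof.** Let $U^S$ consist of the rows of $U$ in $S$. Write $U^S=(U^SU^{ST})^{1/2}O_S$, where $O_S$ has orthonormal rows, and put $\xi_S=GO_S^T$. Since $(\sqrt a-1)^2\le|a-1|$, the left side is at most

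$$\frac1k\sum_S\Big\|U^SU^{ST}-\frac kdI\Big\|_{S_1}=\frac1k\sup_\Pi\operatorname{tr}(U^T\Pi^\circ U).$$

Now apply Lemma 3.1(a). ∎

**Proof of Lemma 3.4.** For a number $\vartheta>0$ chosen below, let $k$ be the largest integer with $\tau_k\ge\Delta/\vartheta$. Suppose $\kappa\ge\max(\vartheta^2,\vartheta^{-2})$. Using $\tau_K\le\sigma_K$, we get

$$\Delta/\vartheta\le\tau_k\le C\Delta/\vartheta,\qquad\max\{B/k,\ k/K,\ \sigma_K/\tau_k\}\le C\kappa^{-c}.\tag{3}$$

In each part we choose $\lambda\ge3$ and put $\ell=\lceil k/\lambda\rceil$. We choose $\kappa$ last, large enough that $\lambda\le k\le K/\lambda$.

*(a)* Take $\lambda=(2M)^{C_1}$, $\vartheta=C_2M\lambda^{(\alpha-1)/2}$ and $D=D_{\ell,k}$. By Lemma 3.2 and (3), $|||Q-D|||\le\Delta$ when $C_2$ is large.

Choose $U=V_{2k}U_0$ with $k$ orthonormal columns and $P_kU=0$. This is possible by counting dimensions. Then $DU=0$ and $\mathbb E\|QU\|_F^2\le NkM^2\sigma_k^2$.

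All $k$ singular values of $\Gamma_{2k}U_0$ are at least $\sigma_{2k}/M$. Let $O$ be its polar factor. The matrix $G=X_{2k}O$ is standard Gaussian, and

$$\mathbb E\operatorname{tr}(G^TQU)\ge Nk\sigma_{2k}/M .$$

Theorem 2.4 and Lemma 3.2 give $\tilde G$, independent of $D$, with $\mathbb E\|G-\tilde G\|_F^2\le CNk\lambda^{-1}\log(2M\lambda)$. By Cauchy–Schwarz, for $C_1$ large,

$$\langle\!\langle Q-D,\sqrt{d/k}\,\tilde GU^T\rangle\!\rangle\ge\tau_k\Big(\frac{2^{-\alpha/2}}M-CM\sqrt{\frac{\log(2M\lambda)}\lambda}\Big)\ge\frac{c\,\tau_k}M .$$

Apply Lemma B.1 to $\tilde G$. By (3),

$$\langle\!\langle Q-D,\xi\rangle\!\rangle\ge\Delta\big(c/(M\vartheta)-C\kappa^{-c}\big).$$

Taking $\kappa$ to be a large power of $2M$ proves (a).

*(b)* Take $\lambda=\lceil3\varepsilon^{-1/(2\alpha-2)}\rceil$, $m=\lambda k$ and $\vartheta=3^{-\alpha/2}/2$. Put

$$Q'=Q-QP_\ell,\qquad\Gamma'=\mathbb E[X_m^TQ']V_m/N .$$

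The matrix $\Gamma_m-\Gamma'$ has rank at most $\ell$. By (1) and (2), the singular values $g_j$ of $\Gamma'$ satisfy

$$\sigma_{j+\ell}/M\le g_j\le M\sigma_j\qquad(j\le m-\ell).$$

The error $E_0=Q'-X_m\Gamma'V_m^T$ is orthogonal to $X_m\Gamma'V_m^T$ under $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. Hence

$$|||E_0|||^2=\frac1d\Big(\sum_{j>\ell}s_j^2-\sum_jg_j^2\Big)\le C(\varepsilon\tau_\ell^2+\tau_m^2+\sigma_K^2).$$

Separate the singular triples of $\Gamma'$ with $k<j\le2k$ from the others:

$$X_m\Gamma'V_m^T=G\operatorname{diag}(g_j)U^T+D_1 .$$

Here $G\in\mathbb R^{N\times k}$ is standard Gaussian and independent of $D_1$. Thus $I(G;D_{\ell,m},D_1)\le I(X;D_{\ell,m})$. By Theorem 2.4, we may replace $G$ by a copy $\tilde G$ independent of $(D_{\ell,m},D_1)$. The resulting error has squared norm at most $C\tau_k^2\lambda^{-1}\log\lambda$.

Let $0\le\delta\le\Delta$ and $g=\delta\sqrt{d/k}$. Our choice of $\vartheta$ gives $g\le\sigma_{3k}/2\le g_j$ for $k<j\le2k$. We can therefore write

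$$\tilde G\operatorname{diag}(g_j)=g\,G'+G''\operatorname{diag}\big(\sqrt{g_j^2-g^2}\big),$$

where $G',G''$ are independent standard Gaussians, jointly independent of $(D_{\ell,m},D_1)$.

Let $D$ be the sum of $D_{\ell,m}$, $D_1$ and the term containing $G''$. Apply Lemma B.1 to $G'$. This gives $Q=D+\delta\xi+E$, where $\xi$ is independent of $D$ and

$$|||E|||^2\le C\Delta^2\Big(\varepsilon\lambda^{\alpha-1}+\lambda^{1-\alpha}+\frac{\log\lambda}\lambda+\lambda^{3/2}\kappa^{-c}\Big).$$

When $\kappa$ is a large power of $2/\varepsilon$, we get $|||E|||\le\eta\Delta$ with $\eta=C\varepsilon^c$. If $\eta<1/2$, the choice $\delta=(1-\eta)\Delta$ gives $\gamma=1-2\eta$. Otherwise the claim is trivial with $D=Q$. ∎

For the proof of Theorem 3.5, define the error matrix of a square-integrable random vector $Y$ by

$$\Pi(Y)=\mathbb E\operatorname{Cov}(Y\mid Y+Z)=\mathbb E\operatorname{Cov}(Z\mid Y+Z).$$

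It satisfies $0\preceq\Pi(Y)\preceq I$ and is unchanged by translating $Y$.

**Lemma B.2.** $\|\Pi(Y+E)-\Pi(Y)\|_2\le C(\mathbb E|E|^2)^{1/8}$.

**Proof.** Put $\rho=\|E\|_{L^2}$. We may assume $0<\rho\le1$. For a unit vector $w$, let

$$f(Y)=(w^T\Pi(Y)w)^{1/2}=\min_\phi\|\langle w,Z\rangle-\phi(Y+Z)\|_{L^2}.$$

Let $\phi$ be optimal for $Y+E$, and let $[\cdot]$ denote clipping to $[-a,a]$. Then

$$\big\|[\langle w,Z+E\rangle]-[\phi(Y+Z+E)]\big\|_{L^2}\le f(Y+E)+\rho .$$

Given $(Y,E)$, the laws of $Z+E$ and $Z$ are within $|E|/2$ in total variation. Replacing $Z+E$ by $Z$ therefore changes the square of the left side by at most $2a^2\rho$. Removing the clipping from $\langle w,Z\rangle$ costs at most $1/a$. So

$$f(Y)\le f(Y+E)+\rho+a\sqrt{2\rho}+1/a .$$

Take $a=\rho^{-1/4}$, exchange the roles of $Y$ and $Y+E$, and use $f\le1$. ∎

**Proof of Theorem 3.5.** It suffices to treat an arbitrary admissible sequence with $d\to\infty$. Write $Q$ as a column vector $q\in\mathbb R^d$.

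Fix a large integer $L$. Let $\ell$ be the least integer with $\tau_{L\ell}^2\le t$, and put

$$m=L\ell,\qquad r=\lceil\log L\rceil\,m .$$

Then $m\ge\log^2d$, $\tau_m^2/t\to1$, $\sigma_K^2/t\to0$ and $r/K\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $L$ fixed. Constants $C_*$ may depend on $\alpha,M,B$, but not on $L$. Let $x\in\mathbb R^m$ hold the first $m$ latent coordinates.

*Step 1: a witness for the transmitted signal.* Put $\bar q=(P_r-P_\ell)q$ and $\bar\Gamma=\mathbb E[x\bar q^T]V_m$. By (2), $\Gamma_m-\bar\Gamma$ is the sum of a matrix of rank at most $\ell$ and a matrix of norm at most $M\sigma_r$. So (1) gives

$$\sigma_{j-\ell}(\bar\Gamma)\ge\sigma_j/M-M\sigma_r\qquad(\ell<j\le m).$$

Let $W$ have the same singular vectors as $\bar\Gamma$. Give it $(j-\ell)$-th singular value $1/(j\sigma_j)$ for $\ell<j\le m$, and let its other singular values be zero. Define $h=V_mW^Tx$. Then

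$$\mathbb E\langle\bar q,h\rangle=\operatorname{tr}(W^T\bar\Gamma)\ge\frac{\log L}M-C_*\sqrt{\log L}.\tag{4}$$

Let $p=2/\alpha\in[1,2)$, with conjugate exponent $p'$. Direct summation gives

$$\|W\|_2\le\frac1{\ell\sigma_\ell},\qquad\|W\|_F^2\le\frac C{td},\qquad\|W\|_{S_{p'}}\le(\log L)^{1/p'},\qquad\mathbb E|\bar q|^2\le C_*\ell\sigma_\ell^2.\tag{5}$$

*Step 2: side information.* Form a vector $\zeta\in\mathbb R^n$, with $n\le2r$, from $x$ and the principal components of $q$ with indices in $(\ell,r]$. Normalize each component to have second moment one, omitting any that vanish. Define deterministic vectors $\psi_i,y_i\in\mathbb R^n$ as the natural coefficient vectors for which

$$\langle\psi_i,\zeta\rangle=\bar q_i/\sqrt t,\qquad\langle y_i,\zeta\rangle=d\sqrt t\,h_i .$$

Then $\sum_i\psi_i\psi_i^T$ has norm at most $M^2\sigma_\ell^2/t$. Also $y_i=\sqrt{mtd}\;Wv_i$, placed in the $x$-coordinates, where $v_i$ is from Lemma 3.1(b). By (5),

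$$\sum_i\psi_i\psi_i^T+\sum_iy_iy_i^T\preceq O(d/r)\,I,\qquad\sqrt{mtd}\,\|W\|_2=O(1).\tag{6}$$

Let $D=D_{\ell,r}$. Apply Theorem 2.6 to the law of $\zeta$ given $D$, and set

$$\tilde T_u=T_u\big[(I+\Omega_u)^{-1/2}\,\cdot\,,\ (I+\Omega_u)^{-1/2}\,\cdot\,,\ \cdot\,\big].$$

By Itô's formula, the drift of $\log\det(I+\Omega_u)$ is at most $-\frac12\|\tilde T_u\|_F^2$. The drift of $\operatorname{tr}\Omega_u$ is $-\operatorname{tr}\Omega_u^2$. Both processes are nonnegative and have expectation at most $n$. With $u_0=\ell/r$, stopping and Fatou's lemma give

$$\mathbb E\int_{u_0/2}^{u_0}\big(\|\tilde T_u\|_F^2+\operatorname{tr}\Omega_u^2\big)\,du\le3n .$$

Since $u_0$ depends only on $L$, there is a deterministic $u\in[u_0/2,u_0]$ with

$$\mathbb E\|\tilde T_u\|_F^2+\mathbb E\operatorname{tr}(I+\Omega_u)^2=O(r).\tag{7}$$

Fix this $u$, drop it from the notation, and put $\mathcal Z=(D,z)$. By Lemma 3.2 and the Gaussian capacity bound,

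$$I(x;\mathcal Z)\le C\ell\log(2Mr/\ell)+un/2\le C_*\ell\log L.\tag{8}$$

*Step 3: third cumulants involving the witness vanish.* For each block $S$, choose $a_S,b_S\in\{\psi_i,y_i:i\in S\}$ and an index $i(S)\in S$, all deterministically. We claim that, for a uniformly random block $S$,

$$T[a_S,b_S,y_{i(S)}]\to0\quad\text{in probability}.\tag{9}$$

Put $\tilde a_S=(I+\Omega)^{1/2}a_S$, and define $\tilde b_S$ likewise. Fix $\rho>0$, and call $S$ good if $|\tilde a_S|,|\tilde b_S|\le\rho$. By (6), the expected fraction of blocks that are not good is $O(\rho^{-2})$.

For suitable signs $\epsilon_S$, Cauchy–Schwarz and (6) give

$$\sum_{S\text{ good}}\big|T[a_S,b_S,y_{i(S)}]\big|\le O(1)\,\|\tilde T\|_F\,\Big\|\sum_{S\text{ good}}\epsilon_S\,\tilde a_S\otimes\tilde b_S\otimes v_{i(S)}\Big\|_F .$$

Expand the square of the last norm. By Lemma 3.1(b), the diagonal terms contribute $O(\rho^4d)$. The off-diagonal terms contribute at most

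$$o(1)\sum_{S,S'}\big|\langle\tilde a_S,\tilde a_{S'}\rangle\langle\tilde b_S,\tilde b_{S'}\rangle\big|\le o(1)\Big\|\sum_S\tilde a_S\tilde a_S^T\Big\|_F\Big\|\sum_S\tilde b_S\tilde b_S^T\Big\|_F .$$

By (6), this is at most $o(d^2/r^2)\operatorname{tr}(I+\Omega)^2$. By (7), the expected sum over good blocks is therefore at most

$$O(\sqrt r)\,\big(O(\rho^4d)+o(d^2/r)\big)^{1/2}=o(d).$$

Letting $\rho\to\infty$ proves (9).

*Step 4: an independent Gaussian summand.* Let $\nu_S$ be the centered law, given $\mathcal Z$, of

$$(\hat q,\hat h)=\big(\bar q_S/\sqrt t,\ d\sqrt t\,h_S\big)\in\mathbb R^{2B}.$$

Let $\Lambda$ be its log-Laplace transform. For fixed $\theta\in\mathbb R^{2B}$, write $\langle\theta,(\hat q,\hat h)\rangle=\langle\theta_S,\zeta\rangle$, where $\theta_S$ is the corresponding combination of the $\psi_i$ and $y_i$. By (6), $|\theta_S|$ is bounded in probability for random $S$.

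Tilting the posterior by $e^{\langle\theta_S,\zeta\rangle}$ is the same as replacing $z$ by $z+\theta_S$. Hence the third derivatives of $\Lambda$ at $\theta$ are third cumulants of the posterior at $(D,z+\theta_S)$. Given $(D,\zeta)$, the vector $z$ is Gaussian with covariance $uI$. So, for every event $\mathcal A$, Cauchy–Schwarz gives

$$\mathbb P\big((D,z+\theta_S)\in\mathcal A\big)\le e^{|\theta_S|^2/(2u)}\,\mathbb P\big((D,z)\in\mathcal A\big)^{1/2}.$$

Combining this with (9), for each fixed $\theta$ we have

$$\partial^3\Lambda(\theta)\to0\ \text{ in probability, whenever at least one derivative is in an }\hat h\text{-variable}.\tag{10}$$

We next show that the measures $\nu_S$ stay in a compact set. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\mathcal Z$. Both $(z-u\zeta)/\sqrt u$ and $(z-u\zeta')/\sqrt u$ are standard Gaussian. By Jensen and Cauchy–Schwarz,

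$$\mathbb E\,e^{\langle\theta_S,\,\zeta-\mathbb E[\zeta\mid\mathcal Z]\rangle}\le\mathbb E\,e^{\langle\theta_S,\,\zeta-\zeta'\rangle}\le e^{2|\theta_S|^2/u}.$$

Thus, with probability as close to one as we wish, $\nu_S$ lies in a fixed set

$$\mathcal K=\Big\{\nu\text{ centered}:\int e^{j|w|}\,d\nu(w)\le A_j\ \text{ for all integers }j\ge1\Big\}.$$

This set is compact in the Wasserstein distance $W_2$. The moments of $\nu$ and the derivatives of $\Lambda$ are continuous on it. So is $\Pi=\Pi(\hat q)$, by Lemma B.2.

Write $\Xi=\operatorname{Cov}(\hat q,\hat h)$ and $\Sigma=\operatorname{Cov}(\hat h)$. Suppose that, for some $\nu\in\mathcal K$, the derivatives in (10) vanish at every rational $\theta$. Then they vanish everywhere, and

$$\Lambda(\theta_1,\theta_2)=\Lambda(\theta_1,0)+\theta_1^T\Xi\,\theta_2+\tfrac12\theta_2^T\Sigma\,\theta_2 .$$

It follows that $\hat h$ is Gaussian and independent of $\hat q-\Xi\Sigma^+\hat h$, where $\Sigma^+$ is the pseudoinverse. So $\hat q$ has an independent Gaussian summand with covariance $\Theta=\Xi\Sigma^+\Xi^T$.

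Revealing the other summand can only reduce the error matrix. Therefore

$$(I-\Pi)^2\preceq I-\Pi\preceq(I+\Theta)^{-1}.$$

By Cauchy–Schwarz,

$$\big|\operatorname{tr}((I-\Pi)\Xi)\big|\le\big(\operatorname{tr}((I-\Pi)^2\Theta)\cdot\operatorname{tr}\Sigma\big)^{1/2}\le\sqrt{B\operatorname{tr}\Sigma}.\tag{11}$$

By compactness, (11) holds on $\mathcal K$ up to any prescribed error once finitely many of the derivatives in (10) are small enough. Hence the excess of the left side of (11) over the right side tends to zero in probability for $\nu_S$.

The left side is uniformly integrable. Indeed, it is at most $(\operatorname{tr}\operatorname{Cov}(\hat q)\cdot\operatorname{tr}\Sigma)^{1/2}$. The first trace has bounded mean by (6). The second has bounded second moment, because each $\langle y_i,\zeta\rangle$ is unconditionally Gaussian with bounded variance. Hölder's inequality then bounds the moment of order $4/3$.

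Let $\mathbf\Pi$ be the $\mathcal Z$-measurable block-diagonal matrix whose blocks are the error matrices of the $\nu_S$. Put $q^\circ=\bar q-\mathbb E[\bar q\mid\mathcal Z]$. For block $S$ we have $\Xi=d\operatorname{Cov}(\bar q_S,h_S\mid\mathcal Z)$. Also $\sum_S\mathbb E\operatorname{tr}\Sigma\le d^2t\|W\|_F^2\le Cd$. Summing (11) over blocks and dividing by $d$ gives

$$\big|\mathbb E\langle q^\circ,(I-\mathbf\Pi)h\rangle\big|\le C+o(1).\tag{12}$$

*Step 5: the error matrices have large trace.* By Theorem 2.4 and (8), there is a standard Gaussian $\tilde x$, independent of $\mathcal Z$, with $\mathbb E|x-\tilde x|^2\le C_*\ell\log L$. Put $\tilde h=V_mW^T\tilde x$. By (5),

$$\|\bar q\|_{L^2}\,\|h-\tilde h\|_{L^2}\le C_*\sqrt{\log L}.$$

We may therefore replace $h$ by $\tilde h$ in (4) and (12), at this cost. Since $\mathbb E[\tilde h\mid\mathcal Z]=0$, we may then replace $q^\circ$ by $\bar q$. Subtracting gives

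$$\mathbb E\langle\bar q,\mathbf\Pi\tilde h\rangle\ge\frac{\log L}M-C_*\sqrt{\log L}-o(1).\tag{13}$$

We now bound the left side from above. Put $\pi=\operatorname{tr}\mathbf\Pi/d$ and $F=\mathbb E[\bar q\tilde x^T\mid\mathcal Z]$. The left side of (13) equals $\mathbb E\operatorname{tr}(F^T\mathbf\Pi V_mW^T)$. As in (2), $FF^T\preceq\mathbb E[\bar q\bar q^T\mid\mathcal Z]$.

Apply Lemma 3.1(a) to $\mathbf\Pi^2$, and take the polar decomposition of $\mathbf\Pi V_m$. Using $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, we obtain

$$\mathbf\Pi V_m=(\operatorname{tr}\mathbf\Pi^2/d)^{1/2}\,O+O',\qquad\|O\|_2\le1,\qquad\|O'\|_F^2\le m\omega_m=o(m).$$

By (5), the term containing $O'$ contributes at most $\sqrt{m\omega_m}\,\|W\|_2\,\mathbb E\|F\|_F=o(1)$. Since $\operatorname{tr}\mathbf\Pi^2\le\operatorname{tr}\mathbf\Pi$, Hölder's inequality for Schatten norms and Cauchy–Schwarz bound the other term by

$$(\mathbb E\pi)^{1/2}\,\big(\mathbb E\|F\|_{S_p}^2\big)^{1/2}\,\|W\|_{S_{p'}} .$$

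Because $p\le2$, the map $Y\mapsto(\operatorname{tr}Y^{p/2})^{2/p}$ is increasing and concave on positive semidefinite matrices. By Jensen's inequality,

$$\big(\mathbb E\|F\|_{S_p}^2\big)^{1/2}\le\Big(\sum_{\ell<j\le r}s_j^p\Big)^{1/p}\le M\big(\log(r/\ell)\big)^{1/p}.$$

The left side of (13) is thus at most $M(\mathbb E\pi)^{1/2}\log(L\lceil\log L\rceil)+o(1)$. Consequently,

$$\mathbb E\pi\ge M^{-4}-C_*(\log L)^{-1/2}-o(1).\tag{14}$$

*Step 6: return to $q$.* Write $q=D+\bar q+e$. Lemma 3.2, applied at ranks $\ell$ and $r$, gives

$$\frac{\mathbb E|e|^2}{td}\le C_*(\log L)^{1-\alpha}+o(1).$$

Conditioning on $\mathcal Z$ can only lower the denoising error, and it makes $D$ constant. Apply Lemma B.2 conditionally to each block and use Jensen's inequality:

$$\frac1{td}\sum_S\operatorname{mmse}(q_S;t)\ge\mathbb E\pi-C\Big(\frac{B\,\mathbb E|e|^2}{td}\Big)^{1/8}.$$

Insert (14), let $d\to\infty$, and then let $L\to\infty$. ∎

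## Appendix C. Math Proof of the Cost of Spectral Fidelity

**Proof of Theorem 4.1.** Tokens are treated independently, so take $N=1$. Let $s=2\sqrt\eta\,\sigma_K$. Given $A$, the rounding errors are independent and centered, with variance at most $s^2/4$. Hence $\Gamma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)/M$, and

$$s_k^2\le\frac{\sigma_k^2+\eta\sigma_K^2}{M^2p}\le M^2\sigma_k^2\qquad(k\le K).$$

So $Q$ is $M$-faithful.

Let $\Sigma_S$ be the covariance of $A_S$. Add independent uniform noise on a grid cell to the rounded block, and apply the Gaussian maximum entropy bound. This shows that the rounded block has entropy at most $\frac12\log\det(I+\Sigma_S/s^2)+CB$. With $w=\tau_B^2+\sigma_K^2$,

$$\log\det(I+\Sigma_S/s^2)\le B\log(1+w/s^2)+\log\det(I+\Sigma_S/w).$$

By Hadamard's inequality, the last term is at most

$$\sum_j\log\Big(1+\frac{\sigma_j^2}{w}\sum_{i\in S}V_{ij}^2\Big).$$

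By Jensen's inequality, its average over $S$ is at most

$$\sum_j\log\Big(1+\frac{B\sigma_j^2}{dw}\Big)\le\sum_{j\le K}\log\big(1+(B/j)^\alpha\big)+B\le CB .$$

The rounded matrix therefore has rate at most $\frac12\log_2(1+w/s^2)+C\le b^*+\frac12\log_2(1/\eta)+C$. Erasure multiplies this bound by $p$ and adds at most one bit per block. ∎

**Proof of Theorem 4.2.** For the upper bound, take $\eta=1/b^*$ in Theorem 4.1.

For the lower bound, use $H(Q_S)\ge I(Q_S;Q_S+\sqrt tZ)$. Integrate Theorem 3.5 using Theorem 2.5:

$$\operatorname{Rate}(Q)\ge\big(M^{-4}-o(1)\big)\log_2\frac{\tau_{\log^2d}}{\sigma_K\log d}=\big(M^{-4}-o(1)\big)\big(b^*-O(\log\log d)\big).\qquad∎$$

For the remaining proofs, put

$$J(t)=\frac1{Nd}\sum_SI(Q_S;Q_S+\sqrt tZ_S).$$

This function is nonincreasing, and $0\le J(t)\le\operatorname{Rate}(Q)\log2$.

**Lemma C.1.** Suppose that $Q$ has a $\gamma$-Gaussian component at amplitude $\Delta$, with $\gamma\ge0$. For $0<t_1<t_2$,

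$$J(t_1)-J(t_2)\ge\frac12\log\frac{\Delta^2+t_1}{(1-\gamma^2)\Delta^2+t_1}-\frac12\log\Big(1+\frac{\Delta^2}{t_2}\Big).$$

**Proof.** Let $Y=Q+\sqrt{t_1}Z$ and $Y'=Y+\sqrt{t_2-t_1}Z'$, where the noises are independent of $(Q,D,\xi)$. By the chain rule,

$$
\begin{aligned}
I(Q_S;Y_S)-I(Q_S;Y'_S)&=I(Q_S,D;Y_S\mid Y'_S)\\
&\ge I(Q_S;Y_S\mid Y'_S,D)\\
&=I(Q_S;Y_S\mid D)-I(Q_S;Y'_S\mid D).
\end{aligned}
$$

The Gaussian capacity bound and concavity give

$$\sum_SI(Q_S;Y'_S\mid D)\le\frac{Nd}2\log(1+\Delta^2/t_2).$$

Data processing and the independence of $\xi_S$ and $D$ give $I(Q_S;Y_S\mid D)\ge I(\xi_S;Y_S,D)$. The estimator $\gamma\Delta(Y-D)/(\Delta^2+t_1)$ of $\xi$ has mean squared error per entry at most

$$1-\frac{\gamma^2\Delta^2}{\Delta^2+t_1}.$$

Apply the Gaussian rate–distortion bound to each block and average by convexity. This gives the first term in the claim. ∎

**Proof of Theorem 4.3.** Take $\gamma$ and $\kappa$ from Lemma 3.4(a). Lemma C.1 gives

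$$J(\Delta^2)-J(4\Delta^2/\gamma^2)\ge\frac{\gamma^2}4-\frac{\gamma^2}8=\frac{\gamma^2}8.\tag{15}$$

Sum this over $\Delta=\kappa\sigma_K(2/\gamma)^i\le\tau_B/\kappa$, for $i=0,1,\dots$. The sum telescopes and has at least $(b^*-2\log_2\kappa)/\log_2(2/\gamma)$ terms. This proves the first inequality.

For the second, take $\gamma$ and $\kappa$ from Lemma 3.4(b). We may assume that $\varepsilon$ is small, since otherwise the lower bound is trivial. Then $\gamma\ge0$ and $1-\gamma^2\le\eta$, with $\eta=C\varepsilon^c$. For $t=\sqrt\eta\,\Delta^2$, Lemma C.1 gives

$$J(t)-J(4t)\ge\log2-\tfrac12\log(1+4\sqrt\eta)\ge\log2-2\sqrt\eta .$$

Sum over $\Delta=2^i\kappa\sigma_K\le\tau_B/\kappa$. There are at least $b^*-2\log_2\kappa$ terms, which gives the lower bound. The upper bound is Theorem 4.1 with its parameter $\eta$ equal to $\varepsilon$. ∎

**Proof of Theorem 4.4.** Take $\gamma$ and $\kappa$ from Lemma 3.4(a). If $\tau_1<\kappa^2\sigma_K$, the claim follows from $s\le\tau_1$. Otherwise, (15) holds with $\Delta=\kappa\sigma_K$. Put $t=4\Delta^2/\gamma^2$. A conditional mutual information is at most the corresponding conditional entropy, so

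$$\frac{\gamma^2}8\le\frac1{Nd}\sum_{i,j}H\big(Q_{ij}\mid Q_{ij}+\sqrt tZ_{ij}\big).$$

Let $n=\lfloor\sqrt tZ_{ij}/s+\frac12\rfloor$. The noisy entry and $n$ together place $Q_{ij}$ in a half-open interval of length $s$, and hence determine it. Each conditional entropy is therefore at most $H(n)$.

Since $|n|\le4tZ_{ij}^2/s^2$, we have $\mathbb E|n|\le4t/s^2$. Comparison with a two-sided geometric distribution gives $H(n)\le C\sqrt{\mathbb E|n|}\le C\sqrt t/s$. Thus

$$s\le C\gamma^{-3}\kappa\,\sigma_K\le(2M)^C\sigma_K .$$

Substituting $\sigma_K=K^{-\alpha/2}$ gives the bound on $K$. ∎
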